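# The cost of maximizing lossy likelihoods and the two-value/three-value dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lossy maximum likelihood estimator selects the i.i.d. codebook distribution that gives the largest probability to the distortion ball around a data string of length $n$. We ask how much codelength must be given up in order to compute it efficiently, when the alphabets are part of the input. For distortion functions with values in any fixed finite set of integers, we construct a polynomial-time estimator that loses at most $\frac12\log n+O(1)$ nats, uniformly over all alphabets, data and distortion levels. Unless P = NP, this is optimal up to the additive constant, already for the values $\{0,1,3\}$, and any three values force a loss of order $\log n$. With two values, as for Hamming distortion, the lossy likelihood is quasi-concave at every nontrivial distortion level except possibly the last, and the loss is bounded.

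## 1 Introduction

### 1.1 The Code Selection Problem and Its Formulation

In the statistical view of lossy compression, a code corresponds to a distribution $Q$ on the reproduction alphabet $\hat A$, and choosing a code is an estimation problem. Given data $x_1^n\in A^n$, a distortion function $\rho$ and a level $D$, let

$$B(x_1^n,D)=\Big\{y_1^n\in\hat A^n:\ \sum_{i=1}^n\rho(x_i,y_i)\le nD\Big\}.$$

The *lossy likelihood* and the associated idealized codelength are

$$F(Q)=Q^n(B(x_1^n,D)),\qquad L_n(Q)=-\log F(Q).$$

A maximizer of $F$ is a lossy maximum likelihood (LML) estimate [11][15].

Madiman and Kontoyiannis [15] regard this estimate as very hard to determine. They therefore introduce the *pseudo-LML* estimate, which minimizes the large deviations rate

$$R(\hat P,Q,D)=\sup_{0<\beta<1}\Big[D\log\beta-\sum_x\hat P(x)\log E_Q\,\beta^{\rho(x,Y)}\Big],\tag{1}$$

where $\hat P$ is the empirical distribution of the data. This is a convex problem. Their second-order analysis supports the substitution: for a fixed finite alphabet, an admissible source and a suitable range of $D$,

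$$L_n(Q)=nR(\hat P,Q,D)+\tfrac12\log n+O(1),\tag{2}$$

uniformly on compact subsets of the interior of the simplex.

On the boundary of the simplex, however, the term $\frac12\log n$ can disappear, and a good estimator might exploit this. The amount at stake is the usual MDL price of one parameter. This suggests our question: *how close to the maximum of the lossy likelihood can an efficient estimator come, and does the pseudo-estimator come that close?*

We show that the answer depends on how many values the distortion function takes. With two values, one can come within a constant. In general the best possible guarantee is $\frac12\log n+O(1)$. The pseudo-estimator does not achieve it, but a modification does.

### 1.2 Earlier Work

Expansions such as (2) go back to Yang and Zhang [22]; see also [5] and [19]. They require regularity conditions. Mahmood and Wagner [16] showed that the ball probability under the pseudo-LML estimate can be arbitrarily small. They obtained a uniform lower bound by enlarging the ball and allowing an error of order $n^{3/8}$ in the exponent. The method of types needs no regularity, but its error is of order $|A||\hat A|\log n$. Theorem 1 below needs neither regularity nor enlargement, and its error does not depend on the alphabets.

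Elkayam and Feder [7] optimize a random-coding functional over all distributions on $\hat A^n$, which is a convex problem of exponential dimension. The closest result in spirit to ours concerns channel coding: Barman and Fawzi [1] showed that a convex relaxation gives the best polynomial-time approximation to the optimal success probability. Entropy maximization has also been used to count lattice points [2] and to bound coefficients of polynomials [10]. We know of no earlier result on the complexity of maximizing the lossy likelihood, or on its quasi-concavity at finite $n$.

### 1.3 Outline

Section 2 defines the new estimator and states the main results. Section 3 proves the uniform approximation on which the estimator rests, and Section 4 contains two examples. Section 5 proves the two halves of the dichotomy. A local limit estimate is deferred to Appendix A.

## 2 Principles and Main Results

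### 2.1 Conventions and Notation

Logarithms are natural, and $0\cdot\infty=0$. We fix a finite set $V\subset\mathbb Z_+\cup\{\infty\}$ of *distortion values* and write $r=|V|$. Rational values reduce to this case by scaling.

An *instance* consists of finite alphabets $A$ and $\hat A$, a table $\rho:A\times\hat A\to V$, a string $x_1^n$, and a rational $D$ for which $B(x_1^n,D)$ is nonempty. No probabilistic assumption is made on the data. An *estimator* is an algorithm that maps instances to rational probability vectors on $\hat A$.

**Definition 1.** *Let $L_n^*=\min_Q L_n(Q)$. The deficit of $Q$ is $L_n(Q)-L_n^*$.*

*Remark 1.* Evaluating $F(Q)$ takes polynomial time, by convolving $n$ distributions on $V$. Any difficulty thus lies in the maximization. It also matters that the alphabets are part of the input, since for a fixed $\hat A$ one can search a grid of size $n^{O(|\hat A|)}$.

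We use the following fact several times.

**Fact 1. [Bernoulli Sums [4][14]]** *The law of a sum of independent Bernoulli variables is unimodal, and every mode is within 1 of the mean. If the mean is an integer, then it is the only mode and it is a median.*

### 2.2 A Histogram-Based Coding Principle

A *test channel* is a list $W=(W_1,\dots,W_n)$ of distributions on $\hat A$. Its output distribution is $\bar W=\frac1n\sum_iW_i$, and its information is

$$I(W)=\sum_iD(W_i\|\bar W)=\min_Q\sum_iD(W_i\|Q).$$

The function $I$ is continuous and convex.

The *histogram* $N(y_1^n)\in\mathbb Z_+^V$ counts, for each $v\in V$, the indices $i$ with $\rho(x_i,y_i)=v$. The mean histogram of $W$ is given by

$$N(W)_v=\sum_iW_i\{y:\rho(x_i,y)=v\}.$$

Let

$$\bar{\mathcal H}=\Big\{N\in\mathbb R_+^V:\ \sum_vN_v=n,\ \ \sum_v vN_v\le nD\Big\},\qquad \mathcal H=\bar{\mathcal H}\cap\mathbb Z^V.$$

A string lies in the ball exactly when its histogram lies in $\mathcal H$.

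The pseudo-LML estimate is the output distribution of a channel that minimizes $I(W)$ subject to $N(W)\in\bar{\mathcal H}$. Our modification is to require that the mean histogram be an integer vector.

**Definition 2.** *The histogram rate $R^\sharp$ is defined by*

$$nR^\sharp=\min\{I(W):N(W)\in\mathcal H\}.$$

*A histogram estimate is the output distribution of any $W$ with $N(W)\in\mathcal H$ and $I(W)\le nR^\sharp+1$.*

### 2.3 Main Results

Our first result locates the maximum of the lossy likelihood.

**Theorem 1. [Lossy Likelihood and Histogram Rate]** *There is a constant $C_V$, depending only on $V$, such that for every instance:*

1. *$L_n^*\ge nR^\sharp-(r-1)\log2$;*
2. *$L_n(\bar W)\le I(W)+\frac12\log n+C_V$ whenever $N(W)\in\mathcal H$.*

**Corollary 1. [Behavior of the Histogram Estimator]** *A histogram estimate can be computed in polynomial time. Its deficit is at most $\frac12\log n+C_V+r$.*

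The next result shows that this guarantee cannot in general be improved.

**Theorem 2. [Three Distortion Values]** *Assume P $\ne$ NP. Suppose $V$ contains $v_0<v_1<v_2$, and set $c=(v_2-v_0)/(v_1-v_0)\in(1,\infty]$.*

1. *If $c>2$, there is a constant $C$ such that no polynomial-time estimator has deficit at most $\frac12\log n-C$ on all instances with large $n$.*
2. *If $c\le2$, then for every $\epsilon>0$ the same holds with $(\frac{c-1}2-\epsilon)\log n$ in place of $\frac12\log n-C$.*

Any two-valued problem reduces to $V=\{0,1\}$; the case $\{v,\infty\}$ corresponds to $D=0$. For $V=\{0,1\}$ put

$$t=\lfloor nD\rfloor,\qquad t_{\max}=\min_y\sum_i\rho(x_i,y).$$

The levels $t\ge t_{\max}$ are trivial, because a point mass then has lossy likelihood 1.

**Theorem 3. [Two Distortion Values]** *Let $V=\{0,1\}$.*

1. *If $t\le t_{\max}-2$, then $F$ is quasi-concave on the simplex, and every local maximum with $F>0$ is global. For Hamming distortion the LML estimate is then unique.*
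2. *For $0<\epsilon\le1$, there is an estimator, with running time polynomial in the size of the instance and in $1/\epsilon$, whose deficit is at most $\epsilon$ if $t\ne t_{\max}-1$ and at most $\epsilon+\log8$ if $t=t_{\max}-1$.*

| Distortion values | Least deficit in polynomial time |
|---|---|
| two values | $O(1)$ |
| any three or more values | $\Theta(\log n)$ |
| containing $\{0,1,2\}$ | $(\frac12+o(1))\log n$ |
| containing $\{0,1,c\}$ with $3\le c\le\infty$ | $\frac12\log n+O(1)$ |

Table 1: The dichotomy, assuming P $\ne$ NP.

*Remark 2.* The pseudo-LML estimator can lose twice the optimal amount. Section 4.1 gives instances with $V=\{0,1,2\}$ on which its deficit is at least $\log n-2$.

## 3 Uniform approximation of the maximized lossy likelihood

### 3.1 The Lower Bound

A union bound over $\mathcal H$ would cost $(r-1)\log n$. The following fact reduces the cost to a constant.

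**Fact 2. [Integer Helly Theorem [6]]** *If finitely many convex subsets of $\mathbb R^d$ have no common integer point, then some $2^d$ or fewer of them have no common integer point.*

*Proof of Theorem 1, part 1.* We may assume $R^\sharp>0$. Fix $0\le a<nR^\sharp$. The set $K=\{N(W):I(W)\le a\}$ is compact, convex and disjoint from $\mathcal H$. For each $N\in\mathcal H$, choose a closed half-space $H_N$ that contains $N$ and misses $K$.

The convex sets $\bar{\mathcal H}\setminus H_N$ have no common integer point. They lie in the hyperplane $\sum_vN_v=n$, which we identify with $\mathbb R^{r-1}$ by dropping a coordinate. By Fact 2, at most $2^{r-1}$ of the half-spaces $H_N$ suffice to cover $\mathcal H$.

Let $H$ be one of these, and let $Q$ be any distribution with $Q^n\{N(Y_1^n)\in H\}>0$. We use Csiszár's conditioning argument [3]. Let $\mu$ be $Q^n$ conditioned on this event, and let $W_i$ be its marginals. By convexity $N(W)\in H$, so $I(W)>a$. Therefore

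$$-\log Q^n\{N(Y_1^n)\in H\}=D(\mu\|Q^n)\ge\sum_iD(W_i\|Q)\ge I(W)>a.$$

Hence $F(Q)\le2^{r-1}e^{-a}$ for every $Q$. Now let $a\uparrow nR^\sharp$. □

### 3.2 The Upper Bound

Coefficient bounds of the kind in [10] control the probability of one histogram, and can lose a factor $n^{(r-1)/2}$. To lose only $n^{1/2}$, we add up many histograms with the same total distortion. The following lemma is proved in Appendix A.

**Lemma 1.** *For each finite $U\subset\mathbb Z$ there is $c_U>0$ with the following property. Let $Z_1,\dots,Z_n$ be independent $U$-valued variables, and let $\mathbf N_v=\#\{i:Z_i=v\}$. If $N=E\mathbf N$ is an integer vector, then for every $\theta\in\mathbb R^U$,*

$$\Pr\Big\{\sum_iZ_i=\sum_vvN_v\ \text{ and }\ \theta\cdot(\mathbf N-N)\le0\Big\}\ge\frac{c_U}{\sqrt n}.$$

*Proof of Theorem 1, part 2.* Write $Q=\bar W$, $N=N(W)$ and $U=\{v:N_v>0\}$. Note that $\infty\notin U$. For $\epsilon>0$ and $v\in U$, set $q_i(v)=Q\{y:\rho(x_i,y)=v\}+\epsilon$, and define

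$$\psi(\theta)=\sum_i\log\sum_{v\in U}q_i(v)e^{\theta_v}-\theta\cdot N.$$

Adding a constant to all coordinates of $\theta$ does not change $\psi$. When $\max_v\theta_v=0$ we have $\psi(\theta)\ge n\log\epsilon+\sum_v|\theta_v|$. So $\psi$ has a minimizer $\theta$.

Take independent $Z_i$ with $\Pr\{Z_i=v\}\propto q_i(v)e^{\theta_v}$. Since $\nabla\psi(\theta)=0$, their histogram has mean $N$.

Let $w_i$ be the law of $\rho(x_i,Y)$ under $W_i$. It is supported on $U$. Jensen's inequality and the data processing inequality give

$$\psi(\theta)\ge-\sum_i\sum_vw_i(v)\log\frac{w_i(v)}{q_i(v)}\ge-\sum_iD(W_i\|Q)=-I(W).$$

A change of measure and Lemma 1 now yield

$$\sum_{z\in U^n:\ \sum z_i\le nD}\ \prod_iq_i(z_i)=e^{\psi(\theta)}E\Big[e^{-\theta\cdot(\mathbf N-N)};\ \sum_iZ_i\le nD\Big]\ge\frac{c_U}{\sqrt n}\,e^{-I(W)}.$$

As $\epsilon\to0$, the left side tends to a number that is at most $F(Q)$. There are only finitely many possible sets $U$, so the result follows. □

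*Proof of Corollary 1.* There are at most $(n+1)^{r-1}$ vectors $N\in\mathcal H$. For each, the channels with $N(W)=N$ form a rational polytope. If it is nonempty, the ellipsoid method [9] finds in polynomial time a rational point of it at which the convex function $I$ is within 1 of its minimum. We keep the best of these points. By Theorem 1, the deficit is at most $1+(r-1)\log2+\frac12\log n+C_V$. □

## 4 Two Examples

### 4.1 Errors and erasures

Let $k\ge2$, $A=\{0,1,\dots,k\}$ and $\hat A=A\cup\{*\}$. A correct reproduction costs 0, the erasure $*$ costs 1, and an error costs 2. The data consist of $k$ zeros followed by $1,\dots,k$, so that $n=2k$. Take $D=1/n$.

We first show that the pseudo-LML estimate never erases. Put $\alpha=1/(4k)$ and $\beta^2=1/(k(4k-1))$, and define a distribution on $A$ by

$$Q_0(y)=\frac{\hat P(y)-\alpha/k}{1-\alpha-\alpha/k}.$$

Then $E_{Q_0}\beta^{\rho(x,Y)}=\hat P(x)/(1-\alpha)$. The tilted joint law $(1-\alpha)Q_0(y)\beta^{\rho(x,y)}$ has mean distortion $2\alpha=D$, so $\beta$ attains the supremum in (1) for $Q_0$. Using the same $\beta$ for any other $Q$, and then Jensen's inequality,

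$$R(\hat P,Q,D)-R(\hat P,Q_0,D)\ge-\log\big[1-Q(*)+(1-\alpha)(k+1)\beta\,Q(*)\big].$$

Since $(k+1)\beta<1$, every pseudo-LML estimate has $Q(*)=0$. Its lossy likelihood is then $Q^n(x_1^n)\le\hat P^n(x_1^n)$.

Now consider $Q=(1-\frac1n)\hat P+\frac1n\delta_*$. Erasing any one of the last $k$ symbols gives a string in the ball, so $F(Q)\ge ke^{-1}\hat P^n(x_1^n)$. The deficit of the pseudo-LML estimate is therefore at least $\log(k/e)>\log n-2$.

### 4.2 The exceptional level

Take Hamming distortion on three letters, with $x_1^3=(1,2,3)$ and $t=1=t_{\max}-1$. Then

$$F(Q)=Q_1Q_2+Q_1Q_3+Q_2Q_3-2Q_1Q_2Q_3.$$

This equals $3/16$ at $(\frac34,\frac14,0)$ and at $(\frac34,0,\frac14)$, and it equals $3/16-1/128$ at their midpoint. So the range of levels in part 1 of Theorem 3 cannot be extended.

## 5 The two-value/three-value dichotomy

### 5.1 Behavior with three values

We construct instances in which the second-order term of (2) can be avoided only by solving a packing problem. Two facts are needed.

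**Fact 3. [Hardness of Packing Triples [20]]** *There are constants $d_0$ and $\epsilon_0>0$ for which the following is NP-hard. Given triples $S_1,\dots,S_m$ in a set of $3q$ elements, with each element in at least one and at most $d_0$ triples, distinguish the case where $q$ triples are pairwise disjoint from the case where at most $(1-\epsilon_0)q$ are.*

**Fact 4. [Kolmogorov–Rogozin Inequality [21]]** *Let $\mathcal Q(Z)=\sup_b\Pr\{b\le Z\le b+\frac12\}$. There is an absolute constant $C$ such that, for independent $Z_i$,*

$$\mathcal Q\Big(\sum_iZ_i\Big)\le C\Big(\sum_i(1-\mathcal Q(Z_i))\Big)^{-1/2}.$$

#### 5.1.1 The instance

After an affine change, the three distortion values are $0$, $1$ and $c$. Finite total distortions then lie in the lattice $(v_1-v_0)^{-1}\mathbb Z$.

Take a packing problem as in Fact 3. By passing to disjoint copies we may assume that $q$ is large. Fix a positive integer $a>1/(c-1)$, and set $k=(m+q)^a$.

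The source symbols come in $k$ *layers*, indexed by $l$. Layer $l$ contains a symbol $(e,l)$ for each element $e$, and a symbol $(j,e,l)$ for each $j$ and each $e\in S_j$. The data string lists every symbol once, so $n=3k(m+q)$. There are two kinds of reproduction letters:

- $y_{jel}$, for $e\in S_j$, has distortion 0 from $(j,e,l)$ and from $(e,l)$;
- $y_j$ has distortion 1 from each of the $3k$ symbols $(j,e,l)$.

All other distortions equal $c$.

Given $Q$, put $f_j=\frac n{3k}Q(y_j)$ and $g_{jel}=\frac n2Q(y_{jel})$. Define the *load* of each source symbol by

$$\zeta_{(j,e,l)}=f_j+g_{jel},\qquad\zeta_{(e,l)}=\sum_{j:\,e\in S_j}g_{jel}.$$

The loads sum to $n\sum_yQ(y)=n$.

By the intermediate value theorem, for large $q$ there is $\beta\in[\frac2{3k},\frac1k]$ such that

$$\beta=\eta+(1-\eta)\frac2{3k},\qquad\text{where }\eta=\beta^c.$$

Here $\eta=0$ if $c=\infty$. The choice of $a$ gives $n\eta\le3k^{1+1/a-c}\le1$ for large $q$. The equation for $\beta$ gives

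$$M_x:=E_Q\,\beta^{\rho(x,Y)}=\eta+(1-\eta)\frac{2\zeta_x}n.$$

Let $M=\eta+2(1-\eta)/n$. The ratios $u_x=M_x/M$ have average 1, and $|u_x-1|\ge\frac12|\zeta_x-1|$.

Take independent $Z_x$ with $\Pr\{Z_x=v\}=Q\{y:\rho(x,y)=v\}\,\beta^v/M_x$, and let $Z=\sum_xZ_x$. At the level $nD=t$, a change of measure gives

$$F(Q)=\beta^{-t}M^n\,G_t(Q),\qquad G_t(Q)=\Big(\prod_xu_x\Big)E\big[\beta^{t-Z};\,Z\le t\big].\tag{3}$$

If some $M_x=0$, then $F(Q)=0$ and we set $G_t(Q)=0$. The factor $\beta^{-t}M^n$ does not depend on $Q$. The constants $c_1$ and $C_2$ below depend only on $V$, $d_0$ and $\epsilon_0$.

#### 5.1.2 From packings to likelihoods

**Lemma 2.** *If there are $q$ disjoint triples, then $G_t(Q)\ge c_1/(1+n\sqrt\eta)$ for some $Q$ and some $t$ in the lattice.*

*Proof.* For the triples of the packing, set $f_j=0$ and all $g_{jel}=1$. For the other triples, set $f_j=1$ and all $g_{jel}=0$. Every load equals 1, so this defines a probability distribution $Q$ with all $u_x=1$.

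Each $Z_x$ takes one fixed value, 0 or 1, except that it equals $c$ with probability at most $\eta/M\le n\eta$. Thus $\operatorname{Var}Z\le c^2n^2\eta$ if $c<\infty$, and $Z$ is constant if $c=\infty$. By Chebyshev's inequality, $Z$ falls with probability at least $3/4$ in a set of $O(1+n\sqrt\eta)$ lattice points. Let $t$ be the most likely of them, and note that $G_t(Q)\ge\Pr\{Z=t\}$. □

#### 5.1.3 From likelihoods to packings

**Lemma 3.** *From any rational $Q$ such that $G_t(Q)>C_2/\sqrt n$ for some $t$, one can find more than $(1-\epsilon_0)q$ disjoint triples in polynomial time.*

*Proof.* Let $\delta=1/(d_0+4)$. Call a symbol $x$ *uneven* if $|\zeta_x-1|\ge\delta$. Call $(j,e,l)$ *mixed* if it is not uneven and both $f_j$ and $g_{jel}$ are at least $\delta$. A symbol is *bad* if it is uneven or mixed.

Consider a layer $l$ with $h$ bad symbols. Call $S_j$ *clean* if none of the six symbols $(j,e,l)$ and $(e,l)$, $e\in S_j$, is bad. All but at most $d_0h$ triples are clean. Select the clean triples with $f_j<\delta$.

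A selected triple has $g_{jel}>1-2\delta$ for each of its elements. If two selected triples shared an element $e$, then $\zeta_{(e,l)}>2-4\delta\ge1+\delta$, contradicting cleanness. So the selected triples are disjoint.

Suppose that all triples containing $e$ are clean. Then one of them has $g_{jel}>(1-\delta)/d_0\ge\delta$. Since $(j,e,l)$ is not bad, $f_j<\delta$, and this triple is selected. Hence at most $3d_0h$ elements are left uncovered, and at least $q-d_0h$ triples are selected.

It remains to bound $G_t(Q)$ when no layer yields more than $(1-\epsilon_0)q$ triples. In that case every layer has at least $\epsilon_0q/d_0$ bad symbols. Since $m\le d_0q$, there are at least $2\epsilon_1n$ bad symbols in all, where $\epsilon_1=\epsilon_0/(6d_0(d_0+1))$.

Because the $u_x$ have average 1,

$$\prod_xu_x=\exp\Big\{-\sum_x(u_x-1-\log u_x)\Big\}\le1.$$

If at least $\epsilon_1n$ symbols are uneven, this product is exponentially small in $n$, and so is $G_t(Q)$.

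Otherwise at least $\epsilon_1n$ symbols are mixed. A mixed symbol $x$ has $M_x\le4/n$. Since $\beta\ge\frac2{3k}$, the variable $Z_x$ takes each of the values 0 and 1 with probability at least $\delta/2$. By Fact 4, $Z$ lies in any given unit interval with probability $O(n^{-1/2})$. Consequently

$$G_t(Q)\le\sum_{i\ge0}\beta^i\Pr\{t-i-1<Z\le t-i\}=O(n^{-1/2}).\qquad\square$$

*Proof of Theorem 2.* Given a polynomial-time estimator, run it at each of the $O(n)$ possible finite values $t$ of the total distortion. Apply the selection rule of Lemma 3 to every output and every layer. Accept if more than $(1-\epsilon_0)q$ disjoint triples are found. Since $n$ is polynomial in $q$, this takes polynomial time, and it never accepts in the second case of Fact 3.

By (3) and Lemmas 2 and 3, it accepts in the first case whenever the deficit of the estimator is less than

$$\tfrac12\log n-\log(1+n\sqrt\eta)-\log(C_2/c_1).\tag{4}$$

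Now $n\sqrt\eta\le3k^{1+1/a-c/2}$. If $c>2$, choose $a$ so that the exponent is negative. Then (4) is $\frac12\log n-O(1)$. If $c\le2$, then (4) is at least $(\frac{c-1}2-\frac1a)\log n-O(1)$, and we choose $a>1/\epsilon$. □

### 5.2 Behavior with two values

Let $V=\{0,1\}$ and $s=n-t$. For $p\in[0,1]^n$, let $T(p)$ be the probability of at least $s$ successes in independent trials with success probabilities $p_i$. Then

$$F(Q)=T(p(Q)),\qquad p_i(Q)=Q\{y:\rho(x_i,y)=0\}.$$

The map $Q\mapsto p(Q)$ is linear, and $\sum_ip_i(Q)\le n-t_{\max}$. When $t\le t_{\max}-2$, its image therefore lies in

$$\Omega=\Big\{p\in[0,1]^n:\ \sum_ip_i\le s-2\Big\}.$$

#### 5.2.1 Shape

Write $e_j$ for the $j$-th elementary symmetric polynomial.

**Fact 5. [Marcus–Lopes Inequality [17]]** *For $1\le j\le n$, the ratio $e_j/e_{j-1}$ is concave on $(0,\infty)^n$.*

**Proposition 1.** *Let $p',p''$ be distinct points of $\Omega$, and suppose $T$ is positive at one of them. Then $T>\min\{T(p'),T(p'')\}$ on the open segment between them. In particular, $T$ is quasi-concave on $\Omega$.*

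*Remark 3.* A symmetric quasi-concave function is Schur-concave. Proposition 1 thus strengthens Gleser's Schur-concavity theorem for this tail [8], which in turn refines an inequality of Hoeffding [13]. The derivative formulas below also appear in work on the Shepp–Olkin problem [12].

*Proof.* Let $J$ be the number of failures, so that $T=\Pr\{J\le t\}$ and $EJ\ge t+2$ on $\Omega$. Delete the coordinates that are identically 1 on the segment. Delete also those that are identically 0, lowering $t$ by one for each. This preserves the condition $EJ\ge t+2$, and it leaves $t\ge0$ because $T$ does not vanish identically. We may therefore assume that the open segment lies in $(0,1)^n$, and hence that $n>t+2$.

It suffices to show that $T''<0$ at each point $p$ of the open segment where $T'=0$, with derivatives taken in the direction $v=p''-p'$. The minimum over the segment then cannot be attained in its interior.

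Put $u_i=(1-p_i)/p_i$, $w_i=v_i/p_i$ and $\Pi=\prod_ip_i$, so that $\Pr\{J=j\}=\Pi\,e_j(u)$. With subscripts indicating omitted trials,

$$\partial_iT=\Pr\{J_{-i}=t\},\qquad\partial_i\partial_jT=\Pr\{J_{-ij}=t\}-\Pr\{J_{-ij}=t-1\}\quad(i\ne j),$$

and $\partial_i^2T=0$. In terms of $\phi_j(\tau)=e_j(u+\tau w)$, these formulas read

$$T'=\Pi\,\phi_{t+1}',\qquad T''=\Pi\,(\phi_{t+2}''-\phi_{t+1}'').$$

Here and below, everything is evaluated at $\tau=0$.

Assume $\phi_{t+1}'=0$. If $t=0$, this says $\sum_iw_i=0$, and then $T''=-\Pi\sum_iw_i^2<0$.

Let $t\ge1$ and $\chi=\phi_{t+2}/\phi_{t+1}$. Fact 5 gives $\phi_{t+2}''=\chi''\phi_{t+1}+\chi\phi_{t+1}''\le\chi\phi_{t+1}''$. Hence

$$T''\le\Pi\,(\chi-1)\,\phi_{t+1}''.\tag{5}$$

We determine the sign of each factor.

Choose $\sigma\in(0,1]$ so that trials with failure odds $\sigma u_i$ have exactly $t+2$ failures on average. By Fact 1, $t+2$ is their only mode. Thus $\sigma\chi>1$, and so $\chi>1$.

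Next, write

$$\log\phi_{t+1}=\log\phi_1+\sum_{j=2}^{t+1}\log(\phi_j/\phi_{j-1}).$$

Every term is concave, by Fact 5. If $\sum_iw_i\ne0$, the first term has a negative second derivative. If $\sum_iw_i=0$, then $\phi_1$ is constant and $\phi_2''=-\sum_iw_i^2$, so the term $j=2$ has a negative second derivative. In both cases $(\log\phi_{t+1})''<0$. Since $\phi_{t+1}'=0$, this gives $\phi_{t+1}''<0$, and (5) is negative. □

*Proof of Theorem 3, part 1.* Quasi-concavity follows from Proposition 1 and linearity. If $0<F(Q)<F(Q')$, the proposition gives $F>F(Q)$ on the open segment from $Q$ to $Q'$, so $Q$ is not a local maximum. It also shows that all maximizers have the same vector $p(Q)$.

For Hamming distortion, $p_i(Q)=Q(x_i)$. A maximizer gives no mass to unobserved letters, since moving that mass to $x_1$ would produce a maximizer with a different $p(Q)$. Hence the maximizer is unique. □

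#### 5.2.2 Computation

For $0\le\lambda\le1$, retaining each success independently with probability $\lambda$ shows that

$$\lambda^s\,T(p)\le T(\lambda p)\le T(p).\tag{6}$$

*Proof of Theorem 3, part 2.* We may take $1/\epsilon$ to be an integer. Suppose first that $t\le t_{\max}-2$. Let $p^y=p(\delta_y)$ and $\gamma=\epsilon/(2n^3)$.

Start from the uniform $Q$. As long as some replacement of $Q$ by $(1-\gamma)Q+\gamma\delta_y$ multiplies $T$ by at least $1+\epsilon^2/(4n^4)$, make that replacement. Initially $T\ge|\hat A|^{-n}$, so the number of steps and the lengths of the rational numbers involved are polynomial.

Let $p$ be the final point, and write $T=T(p)$ and $\nabla T=\nabla T(p)$. The tail probability is affine in each coordinate. So its value at $(1-\gamma)p+\gamma p^y$ is the expectation obtained by changing each $p_i$ to $p_i^y$ independently with probability $\gamma$. Keeping only the outcomes with at most one change,

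$$T((1-\gamma)p+\gamma p^y)\ge(1-\gamma)^{n-1}\big[(1+(n-1)\gamma)T+\gamma\,\nabla T\cdot(p^y-p)\big].$$

If $\nabla T\cdot(p^y-p)\ge\epsilon T/n$, the right side is at least

$$(1+\epsilon\gamma/n-n^2\gamma^2)\,T=\Big(1+\frac{\epsilon^2}{4n^4}\Big)T,$$

and the search would have continued. Thus $\nabla T\cdot(p^y-p)<\epsilon T/n$ for every $y$. By linearity, the same inequality holds with $p^y$ replaced by the vector $p^*$ of an LML estimate.

By Fact 1, the probability of exactly $j$ successes is non-increasing for $j\ge s$. Therefore

$$\nabla T\cdot p=s\Pr\{\text{exactly }s\text{ successes}\}\ge sT/n.$$

With $\lambda=(1+\epsilon/s)^{-1}$, the last two bounds give $\nabla T\cdot(\lambda p^*-p)<0$. Since $\lambda p^*\in\Omega$, quasi-concavity forces $T(\lambda p^*)<T(p)$. By (6), $T(p^*)\le e^\epsilon T(p)$, as required.

Finally let $t=t_{\max}-1$, so that $\sum_ip_i^y\le s-1$. If $s\ge3$, run the same search on the vectors $\frac{s-2}{s-1}p^y\in\Omega$. By (6), this costs at most a further factor $(\frac{s-1}{s-2})^s\le8$. If $s\le2$, then, because the ball is nonempty, the uniform distribution on some one or two letters has $F\ge1/4$. We try all such distributions. □

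## 6 Conclusion

The second-order term of the lossy likelihood has a computational meaning. Convex optimization locates $L_n^*$ in an interval of length $\frac12\log n+O(1)$ and produces a distribution whose codelength lies in that interval. With three distortion values, improving on this guarantee by more than a constant can be NP-hard. With two values, local search suffices.

Two questions remain open. The first is the exact coefficient of $\log n$ when every triple in $V$ has $c<2$; our bounds place it between $(c-1)/2$ and $1/2$. The second is whether the coefficient $1/2$ remains achievable when the distortion values are themselves part of the input. Both the constant $C_V$ and the running time of the histogram estimator depend on $V$.

## A Proof of Lemma 1

Here $r=|U|$. For $S\subset U$ write $\mathbf N(S)=\sum_{v\in S}\mathbf N_v$, and similarly for other vectors. For $u\ne v$ let

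$$a_{uv}=\sum_i\Pr\{Z_i=u\}\Pr\{Z_i=v\},\qquad\text{so that}\qquad\operatorname{Var}\mathbf N(S)=\sum_{u\in S,\,v\notin S}a_{uv}.$$

We first separate the large $a_{uv}$ from the small ones. Part 3 specifies a function $\Phi(b)>b$ that depends only on $r$. Let $b_0=1$ and $b_{j+1}=\Phi(b_j)$. For some $j<r^2$, no $a_{uv}$ lies in $(b_j,b_{j+1})$. Set $b=b_j$.

Join $u$ and $v$ by an edge of weight $a_{uv}$ when $a_{uv}\ge\Phi(b)$. Call the components of this graph *clusters*, and let $\mathcal F$ be a spanning forest of maximum weight.

The proof has three parts:

1. With probability bounded below, every cluster receives exactly its expected count.
2. Within clusters, the histogram is driven by independent binomial variables, one for each edge of $\mathcal F$. This is a form of Bernoulli part extraction [18].
3. Many values of these binomials give the required sum, by the pigeonhole argument of Siegel's lemma.

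### A.1 Part 1

Let $\mathcal E$ be the event that $\mathbf N(C)=N(C)$ for every cluster $C$. Take $\ell=r+2$ independent copies of $(Z_1,\dots,Z_n)$.

For each union $S$ of clusters, Fact 1 shows that each copy satisfies $\mathbf N(S)\ge N(S)$ with probability at least $1/2$. So with probability at least $1-2^{r-\ell}=3/4$, the following holds for every such $S$: at least $N(S)$ indices $i$ have some copy of $Z_i$ in $S$. On this event, apply Hall's marriage theorem with $N(C)$ slots for cluster $C$. It selects one copy for each $i$ in such a way that the selected values satisfy $\mathcal E$.

Call $i$ *split* if its copies do not all lie in one cluster. The expected number of split indices is at most $\ell r^2b$. So with probability at least $3/4$ there are at most $4\ell r^2b$ of them.

Now select a copy for each $i$ uniformly and independently. The selected vector has the law of $(Z_1,\dots,Z_n)$, and only the choices at split indices affect $\mathcal E$. Hence

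$$\Pr(\mathcal E)\ge\pi_0:=\tfrac12\,\ell^{-4\ell r^2b}.$$

### A.2 Part 2

Let $(Z_i')$ be an independent copy of $(Z_i)$. Give each edge $e$ of $\mathcal F$ an orientation $(u_e,v_e)$, and write $a_e$ for its weight. Let $m_e$ be the number of $i$ with $\{Z_i,Z_i'\}=\{u_e,v_e\}$, and let $K_e$ be the number of these with $Z_i=u_e$.

Let $\mathcal G$ be the $\sigma$-field that records, for each $i$, the unordered pair $\{Z_i,Z_i'\}$ if this is an edge of $\mathcal F$, and the ordered pair otherwise. Given $\mathcal G$, the $K_e$ are independent with laws Binomial$(m_e,\frac12)$. Moreover

$$\mathbf N=\mathbf N^0+\sum_eK_e(\mathbf 1_{u_e}-\mathbf 1_{v_e})$$

for a $\mathcal G$-measurable integer vector $\mathbf N^0$. In particular $\mathcal E\in\mathcal G$.

Let $S_e$ be the component of $u_e$ in $\mathcal F-e$, and define the $\mathcal G$-measurable integer $k_e=N(S_e)-\mathbf N^0(S_e)$. Then $K_e-k_e=\mathbf N(S_e)-N(S_e)$. A vector in $\mathbb R^U$ is determined by its sums over the clusters and over the sets $S_e$. So on $\mathcal E$,

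$$\mathbf N-N=\sum_e(K_e-k_e)(\mathbf 1_{u_e}-\mathbf 1_{v_e}).\tag{7}$$

If $u\in S_e$ and $v\notin S_e$, then $a_{uv}\le a_e$. This follows from the maximality of $\mathcal F$ when $u$ and $v$ are joined, and from $a_{uv}\le b$ when they are not. Therefore $E(K_e-k_e)^2\le r^2a_e$.

Also $Em_e=2a_e$, $\operatorname{Var}m_e\le2a_e$ and $E(K_e-m_e/2)^2=a_e/2$. It follows that $E(k_e-m_e/2)^2\le(r+1)^2a_e$.

Put $\kappa^2=4r(r+1)^2/\pi_0$, and let $\mathcal E'\in\mathcal G$ be the event that $\mathcal E$ holds and

$$a_e\le m_e\le3a_e,\qquad|k_e-m_e/2|\le\kappa\sqrt{a_e}\qquad\text{for all }e.$$

There are fewer than $r$ edges. Provided $\Phi(b)\ge8r/\pi_0$, Chebyshev's inequality gives $\Pr(\mathcal E')\ge\pi_0/2$.

### A.3 Part 3

By the de Moivre–Laplace local limit theorem, we can choose $\Phi(b)\ge\max\{2b,\,8r/\pi_0\}$ and $\gamma\in(0,1)$, depending only on $r$ and $b$, so that on $\mathcal E'$,

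$$\Pr\{K_e=k_e+j\mid\mathcal G\}\ge\frac{\gamma}{\sqrt{a_e}}\qquad\text{for all integers }|j|\le\sqrt{a_e}.\tag{8}$$

Let $\Lambda$ be the set of integer vectors $(w_e)$ with $|w_e|\le\sqrt{a_e}$ and $\sum_e(u_e-v_e)w_e=0$.

At least $\prod_e\sqrt{a_e}$ integer vectors satisfy $0\le w_e\le\sqrt{a_e}$. Since $a_e\le n$, the form $\sum_e(u_e-v_e)w_e$ takes at most $d\sqrt n$ values on them, where $d=1+r\operatorname{diam}U$. Take the largest level set and subtract one of its members from all of its members. The differences lie in $\Lambda$, so

$$|\Lambda|\ge\frac{\prod_e\sqrt{a_e}}{d\sqrt n}.$$

Because $\Lambda=-\Lambda$, at least half of its members satisfy $\sum_ew_e(\theta_{u_e}-\theta_{v_e})\le0$. By (7), the event in the lemma occurs whenever $\mathcal E$ holds and $(K_e-k_e)_e$ is one of these members. By (8) and conditional independence, its probability is at least

$$\frac{\pi_0\,\gamma^r}{4d\sqrt n}.$$

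Taking the minimum over the $r^2$ possible values of $b$ gives $c_U$. □
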